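# Explained variance from a noisy QRAM: the query exponent for sign matrices rises from one to three

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a perfect QRAM, the fraction of variance carried by the singular values of $A$ above a threshold can be estimated with $\widetilde O(K)$ calls, where $K=\|A\|_F/\epsilon$ and $\epsilon$ is the resolution on the singular values. We determine what remains of this when the memory is noisy. Let $A$ be a $\pm1$ matrix stored in the usual tree data structure, and let each call independently dephase its address with probability $\nu$. For every $\gamma\in(0,1/2)$ and $\nu\ge K^{-1/2+\gamma}$, we prove that reaching a small constant accuracy, depending on $\gamma$, takes at least $\nu K^{3-\gamma}$ calls in the worst case. This holds even if failures are flagged and the processor is perfect and has unlimited memory. Conversely, $\widetilde O(K^3)$ calls suffice for every sign matrix at constant accuracy and any constant $\nu<1$, even if flagged failures erase the query registers. Classically, $\widetilde O(K^4)$ entries suffice. A constant failure rate therefore limits the worst-case quantum speed-up for this task to the power $4/3$.

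**Keywords:** quantum query complexity, QRAM, noisy oracles, singular value decomposition, principal component analysis

## 1 Introduction

Quantum routines for the singular value decomposition are attractive because their cost depends on a norm of the data matrix rather than on its size. Bellante, Luongo and Zanero [1] assembled them into a toolkit for principal component analysis and related methods. One of its basic routines estimates the variance explained by the singular values above a threshold with $\widetilde O(K)$ calls to a quantum random access memory (QRAM), where $K=\|A\|_F/\epsilon$. Their experiments place this routine among those that pay off on small datasets. Classical sampling uses about $K^4$ entries, and a quartic gap was recently proved optimal for related sampling tasks [2]. The exponent matters because quadratic speed-ups are not expected to survive the overhead of error correction [3].

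These bounds assume a perfect memory. The authors of [1] appeal to the noise resilience of bucket-brigade QRAM [4] and leave noise models to future work. Resilience bounds the error of one call. It does not say whether an algorithm that makes many calls can tolerate a fixed error rate, even with a fault-tolerant processor around the memory.

We answer this question for sign matrices in the data structure of [1]. When each call dephases its address with constant probability, the exponent of $K$ is exactly three.

| Access to a sign matrix | Calls at constant accuracy |
|---|---|
| Perfect QRAM | $\widetilde O(K)$ [1] |
| Constant failure rate $0<\nu<1$ | $\widetilde O(K^3)$ (Theorem 4); no smaller exponent works for all constant accuracies (Theorem 5) |
| Classical | $\widetilde O(K^4)$ (Lemma 3) |

The lower bound is the main result. It applies to every adaptive algorithm with unlimited noiseless quantum memory. The known bounds for noisy search [5, 6] show a quadratic loss, while the loss here is cubic. We know of no earlier super-quadratic loss for a matrix problem in this model. The bound concerns the unencoded table and failures that dephase the whole address. It does not cover re-encoded data or weak independent noise on each address qubit.

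The idea is that failures reveal which rows and columns the algorithm uses. On an $n\times n$ matrix, passing amplitude coherently through a row takes about $\sqrt n$ calls to it. With far fewer than $n^{3/2}$ calls, few rows and columns receive that many. The difficulty is that the algorithm chooses these exceptional lines adaptively and may then read them completely.

Section 2 fixes the model. Section 3 gives the algorithm, and Section 4 proves the lower bound. Section 5 draws the consequences for principal component analysis. The appendix discusses earlier work and the origin of the techniques.

## 2 Quantum preliminaries and notation

### 2.1 Notation

A sign matrix has entries $\pm1$. The singular values of $A\in\mathbb R^{n\times m}$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Following [1], $\lambda^{(i)}=\sigma_i^2/\|A\|_F^2$ are the factor score ratios. We write
$$p(\theta)=\sum_{i:\sigma_i\ge\theta}\lambda^{(i)}.$$
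The notation $\widetilde O$ hides polylogarithmic factors in $n,m,K$ and $1/\eta$. A quantity is *negligible* if it is $n^{-\omega(1)}$.

### 2.2 Quantum preliminaries

**Data access.** For a sign matrix, all the norms stored in the tree of Kerenidis and Prakash [7] are independent of $A$. The only input-dependent content is the table of signs, and each state preparation used in [1] costs one read of it. We use the flagged noise model of Rosmanis [6].

**Definition 1 (Noisy access).** A call applies $|i,j,b\rangle\mapsto|i,j,b\oplus[a_{ij}=-1]\rangle$ and acts trivially on any further addresses. Each call independently fails with probability $\nu$, and the algorithm is told whether it did.

- In a *dephasing* failure, the map is applied and the address register is measured.
- In an *erasure* failure, the address and the bus $b$ are lost.

All other operations are perfect, and only calls are counted.

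Flagged dephasing can simulate erasure, depolarization of the query registers, and their unflagged versions. We prove the lower bound for dephasing and the upper bound for erasure.

**Definition 2 (Explained variance problem).** Given $0<\epsilon\le\theta\le\|A\|_F$ and $\eta\in(0,1)$, output with probability at least $2/3$ a number in $[\,p(\theta+\epsilon)-\eta,\ p(\theta-\epsilon)+\eta\,]$. We set $K=\|A\|_F/\epsilon$.

**Theorem 1 (Noiseless estimation [1, Theorem 9]).** *If $\nu=0$, then $\widetilde O(K/\eta)$ calls solve this problem.*

**Useful results.** We use the matrix Bernstein inequality [8], and standard nets, tail bounds and singular value bounds for matrices with independent entries [9]. We also need two facts about the symmetric group.

**Claim 2 (Young diagrams).** *Let $\mathfrak S_M$ permute the factors of $(\mathbb C^n)^{\otimes M}$, and consider the isotypic component of a diagram $\lambda$.*

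*(a) Suppose $\lambda$ has fewer than $z$ rows and fewer than $z$ columns. Add one more factor $\mathbb C^n$. The sum of its swaps with any subset of the $M$ factors has norm at most $z$ on this component.*

*(b) If $\lambda$ has at least $z$ columns (rows), the sum of the symmetrizers (antisymmetrizers) of all $z$-subsets of factors is at least $1$ on this component.*

*Proof.* (a) Restricting to the permutations of a subset produces only subdiagrams of $\lambda$. The sum of swaps is a Jucys–Murphy element, whose eigenvalues are the contents of the added box [10].

(b) The sum is central. Let $U$ be the space of $\mathfrak S_z$-invariants in the irreducible module $S^\lambda$, which is nonzero by the branching rule. Taking traces, the sum equals $\binom Mz\dim U/\dim S^\lambda$. The $\binom Mz$ translates of $U$ span $S^\lambda$, so this is at least $1$. Tensoring with the sign representation gives the other case. ∎

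## 3 Novel quantum methods

The algorithm first passes to a random submatrix. The following lemma is of the type proved in [11].

**Lemma 3 (Subsampling).** *Let $C$ consist of $s$ rows and $s$ columns of a sign matrix $A$, drawn uniformly with replacement. For $\zeta>0$ and a suitable $s=\widetilde O(nm/\zeta^2)$, with probability at least $0.95$,*
$$\Big|\tfrac{\sqrt{nm}}{s}\,\sigma_i(C)-\sigma_i(A)\Big|\le8\zeta\quad\text{for all }i.$$

*Proof.* Let $\tilde A$ be the sampled rows, scaled by $\sqrt{n/s}$. Then $\tilde A^T\tilde A$ has mean $A^TA$ and is a sum of $s$ independent positive matrices of norm $nm/s$. Fix $i$, and put $\lambda=(\sigma_i+\zeta)^2$ and $\alpha=\zeta/(\sigma_i+\zeta)$. Conjugate by $(A^TA+\lambda)^{-1/2}$ and apply matrix Bernstein. Except with probability $2m\exp(-s\zeta^2/3nm)$,
$$\pm(\tilde A^T\tilde A-A^TA)\preceq\alpha(A^TA+\lambda).$$
By the min-max principle, $|\sigma_i(\tilde A)^2-\sigma_i^2|\le2\zeta(\sigma_i+\zeta)$, so $|\sigma_i(\tilde A)-\sigma_i|\le4\zeta$. Take a union bound over $i$ and repeat the argument for $\tilde A^T$. ∎

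Next we simulate $H=\begin{pmatrix}0&C\\C^T&0\end{pmatrix}$ using addresses whose distribution does not depend on the simulated state. A failure then reveals nothing about that state and can be undone.

For an entry $e=(i,j)$ of $C$, let $h_e$ be the operator $|i\rangle\langle j|+|j\rangle\langle i|$ between the row and column spaces, multiplied by the projector $|1\rangle\langle1|$ on a control qubit. For $x=(e,\pm)$, put $U_x=c_e\,(h_e\pm(1-h_e^2))$, where $c_e$ is the entry. Each $U_x$ is a Hermitian unitary. Their average is $\bar H=|1\rangle\langle1|\otimes H/s^2$, and $\|\bar H\|\le1/s$.

> **Algorithm 1. One protected simulation step.**
>
> **Input:** Noisy access to $C$ and a target register. **Output:** The target, approximately evolved by $e^{-i\bar H/2}$.
>
> 1. Prepare the uniform superposition $|u\rangle$ over $x$ in a private register. Copy the address of $e$ to the query register and read $c_e$. On failure, restart.
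> 2. Apply $e^{-i\pi U_x/4}$ to the target, controlled by $x$ and the bus.
> 3. Call again to clear the bus, then clear the address. On failure, measure $x$, read $c_e$ classically, undo step 2 and restart.
> 4. Measure whether the private register is $|u\rangle$. If it is not, measure $x$, read $c_e$ classically and apply $U_x$.

**Theorem 4 (Explained variance with erasures).** *For every sign matrix and every $\nu<1$, the explained variance problem can be solved with $\widetilde O\big(K^3\eta^{-4}(1-\nu)^{-3}\big)$ calls under erasure failures.*

We first analyze Algorithm 1 and then use it inside phase estimation.

*Proof.* Whatever is lost in a failure is a function of $x$, so each restart restores the target exactly. Classical reads are repeated until they succeed. One step thus uses $O((1-\nu)^{-3})$ calls in expectation. Its channel is
$$\rho\mapsto\tfrac12(1-i\bar H)\rho(1+i\bar H)+\tfrac12\,\mathbb E_x\,(1-U_x\bar H)\rho(1-\bar HU_x).$$
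Since $\mathbb E_xU_x\bar H=\bar H^2$, this is within $O(s^{-2})$ of $e^{-i\bar H/2}$ in diamond norm. Hence $2s$ steps implement the controlled unitary $e^{-iH/s}$ with error $O(1/s)$.

Apply Lemma 3 with $\zeta=\eta\epsilon/100$, so that $s=\widetilde O(K^2/\eta^2)$. Let $\tilde p$ be the explained variance function of $(\sqrt{nm}/s)\,C$, which has the same Frobenius norm as $A$. Each singular value moves by at most $\eta\epsilon/12$. Since $\theta\ge\epsilon$,
$$\tilde p(\theta+\epsilon/2)\ge p(\theta+\epsilon)-\eta/2,\qquad \tilde p(\theta-\epsilon/2)\le p(\theta-\epsilon)+\eta/2 .$$

One successful call prepares $s^{-1}\sum_{ij}c_{ij}|i,j\rangle$. Phase estimation of $H$ on its column register samples $\pm\sigma_i(C)$ with probability $\sigma_i(C)^2/s^2$, as in [1]. We need precision $s/2K$ and failure probability $\eta/10$, which take $\widetilde O(K)$ uses of $e^{-iH/s}$. The total simulation error is $\widetilde O(K/s)$, which is at most $\eta/10$ after enlarging $s$ by a polylogarithmic factor.

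Repeat $O(\eta^{-2})$ times and output the fraction of samples whose rescaled absolute value is at least $\theta$. With probability $0.9$ its sampling error is at most $\eta/4$. The procedure makes $\widetilde O(Ks/\eta^2)$ steps. Stopping at ten times the expected number of calls gives the claim. ∎

Reading all of $C$ instead gives the classical bound $\widetilde O(K^4/\eta^4)$.

## 4 The lower bound

**Theorem 5 (Explained variance with dephasing).** *For every $\gamma\in(0,1/2)$ there is $\eta>0$ with the following property. For all large $n$ there are $\theta,\epsilon=\Theta(\sqrt n)$, so that $K=\Theta(\sqrt n)$, such that for every $\nu\ge K^{-1/2+\gamma}$, solving the explained variance problem on $n\times n$ sign matrices takes at least $\nu K^{3-\gamma}$ calls under flagged dephasing. The implied constants depend only on $\gamma$.*

### 4.1 Reduction to long matrix products

Consider a memory of $n^{O(1)}$ *cells* holding independent signs $x_e$ with means $|w_e|\le1/2$. A *slot* is a set of cells placed at distinct positions of an $n\times n$ array. Its matrix $S$ has the entry
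$$n^{-1/2}\,\frac{x_e-w_e}{1-w_e^2}$$
at the position of $e$, and zeros at unused positions.

**Proposition 6 (Noisy algorithms do not see long products).** *For each $\xi\in(0,1/50)$ there is $k\ge2$ such that the following holds for $r=2k-1$ and all large $n$. Let $S_1,\dots,S_r$ come from disjoint slots. Let $f(x)$ be the acceptance probability of an algorithm making $T\le\nu n^{3/2-10\xi}$ calls, with dephasing rate $\nu\ge n^{-1/4+4\xi}$. Then for all $a,b$,*
$$\big|\mathbb E\,[f(x)\,(S_1\cdots S_r)_{ab}]\big|\le n^{-5}.$$

*Proof of Theorem 5 from Proposition 6.* Take $\xi=\gamma/30$ and the corresponding $k$.

**The instances.** Choose a small constant $v>0$, and then a small constant $c>0$. Let $d=k\lfloor cn/k\rfloor$, and let $X,Y$ be independent $n\times d$ standard Gaussian matrices. For $t\in[0,\pi]$, let $\Sigma_t$ be diagonal with entries
$$s_a(t)=\sqrt{2+\cos\tfrac{2\pi a+t}{k}},\qquad a=1,\dots,d,$$
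and put $Z=\sqrt{v/d}\,X\Sigma_tY^T$.

Let $L$ be an odd integer of order $\log^2n$. Let $\phi(w)$ be the mean of the majority of $L$ independent signs of mean $w$. Then $\phi'(w)=\phi'(0)(1-w^2)^{(L-1)/2}$ and $\phi'(0)=\Theta(\sqrt L)$. Consequently
$$|\phi(w)-\phi'(0)w|=O(|\phi'(0)w|^3).$$
Put $W=Z/\phi'(0)=\beta X\Sigma_tY^T$, and note that $\beta=O(n^{-1/2})$. By Bernstein's inequality, $\max|W_{ij}|<1/4$ except with probability $O(n^2e^{-\Omega(L)})$, which is negligible.

When $\max|W_{ij}|\le1/2$, give each $(i,j)$ a group of $L$ independent cells of mean $W_{ij}$, and let $a_{ij}$ be their majority. Otherwise choose $A$ arbitrarily.

**The explained variance separates $t=0$ from $t=\pi$.** Write $A=Z+R+N$, where $R=\phi(W)-Z$ entrywise. Since $\mathbb EZ_{ij}^6=O(v^3)$, with probability at least $0.98$ we have $\|R\|_F^2=O(v^3n^2)$ and $\|N\|=O(\sqrt n)$, and the singular values of $X$ and $Y$ are $\sqrt n(1\pm2\sqrt c)$. Set
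$$\Lambda=n\sqrt{v/d},\quad s_*=\sqrt{2+\cos(\pi/k)},\quad\theta=\Lambda\,\frac{\sqrt3+s_*}2,\quad\epsilon=\Lambda\,\frac{\sqrt3-s_*}8 .$$
For $c$ small enough, the singular values of $Z+N$ are within $\epsilon$ of the sorted numbers $\Lambda s_a(t)$, padded with zeros. Mirsky's inequality gives
$$\sum_i\big(\sigma_i(A)-\sigma_i(Z+N)\big)^2=O(v^3n^2).$$

- If $t=\pi$, every $\sigma_i(Z+N)$ is at most $\theta-3\epsilon$. Any $\sigma_i(A)\ge\theta-\epsilon$ is therefore $O_k(1)$ times its displacement, and $p(\theta-\epsilon)=O_k(v^3)$.
- If $t=0$, at least $d/k$ of the $\sigma_i(Z+N)$ are at least $\theta+3\epsilon$. Only $O_k(v^2d)$ of the corresponding $\sigma_i(A)$ can fall below $\theta+\epsilon$. For small $v$ this gives $p(\theta+\epsilon)\ge v/2k$.

For small $v$ and $\eta=v/8k$, a correct algorithm thus distinguishes $t=0$ from $t=\pi$ with advantage at least $1/4$.

**Passing to the cells.** A call to $A$ is simulated by $2L$ calls that compute and uncompute the $L$ cells. Give these the rate $\nu'$ defined by $(1-\nu')^{2L}=1-\nu$, so that $\nu'\ge\nu/2L$. If any of them fails, $(i,j)$ is dephased and the majority is still correct, so the simulation is exact. An algorithm with fewer than $\nu K^{3-\gamma}$ calls now yields a cell algorithm $f$ satisfying the hypotheses of Proposition 6.

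**Interpolation.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Put
$$F(W)=\mathbb E[f\mid W]\,\prod_{ij}\chi(W_{ij}),\qquad G(t)=\mathbb E\,F(\beta X\Sigma_tY^T).$$
Then $|G(0)-G(\pi)|\ge1/5$. Let $\partial$ be the matrix of the operators $\partial/\partial W_{ij}$, acting on $F$ only. Let $X_a,Y_a$ be the columns of $X,Y$, and define
$$u_{j,a}=\mathbb E\big[X_a^T\partial(\partial^T\partial)^jY_a\,F\big],\qquad\tau_j=\mathbb E\big[\operatorname{tr}(\partial^T\partial)^j\,F\big].$$
We have $G'=\beta\sum_as_a'u_{0,a}$. Gaussian integration by parts, first in $X_a$ and then in $Y_a$, gives
$$u_{j,a}=\beta s_a\tau_{j+1}+\beta^2s_a^2u_{j+1,a}.$$
Therefore
$$G'=\sum_{j=1}^{k-1}\beta^{2j}\tau_j\sum_as_a's_a^{2j-1}+\beta^{r}\sum_as_a's_a^{2k-2}u_{k-1,a}.$$
For $j<k$, the sum $\sum_as_a(t)^{2j}$ is independent of $t$, because it averages a trigonometric polynomial of degree $j$ over $k$ equally spaced points. So the first term vanishes.

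It remains to bound the entries of $\partial(\partial^T\partial)^{k-1}F$. They are always $n^{O(1)}$, so we may assume $\max|W_{ij}|<1/4$. There, $\partial/\partial W_{ij}$ is the sum of the derivatives in the means of $L$ cells. A product of such derivatives vanishes if a cell repeats. Otherwise it equals the expectation of $f$ times the product of the factors $(x_e-w_e)/(1-w_e^2)$.

Color the cells independently and uniformly with $r$ colors. A sequence of $r$ cells receives the colors $1,\dots,r$ in order with probability $r^{-r}$ if the cells are distinct, and with probability zero otherwise. Fix also which of the $L$ copies is used in each of the $r$ factors. The cells with color $j$ and the chosen copy number form the $j$-th slot, transposed for even $j$. Proposition 6 now bounds every entry by $(rL)^rn^{r/2}n^{-5}$.

Summing over $a$ and the $n^2$ entries gives $|G'|\le n^{-2+o(1)}$, a contradiction. ∎

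The rest of this section proves Proposition 6.

### 4.2 Purifying the computation

Set
$$\delta=n^{-\xi},\quad q=\frac1{\nu\delta^6\sqrt n},\quad g=\lceil10\delta^4n\rceil,\quad h=\Big\lceil\frac\nu q\log^2n\Big\rceil,\quad B=\frac{8h}\nu .$$
We write $u\lesssim v$ for $u\le n^{o(1)}v+n^{-\omega(1)}$. Constants may depend on $\xi$ and $r$. The hypotheses give $q\le\nu/2$, $qT\le\delta^4n$ and $B/\nu\lesssim\delta^6\sqrt n$.

**Cells.** Replace each cell by a qubit in the state $|0\rangle=\sum_x\sqrt{\Pr[x_e=x]}\,|x\rangle$, which controls the queries. Let $|1\rangle=(1-w_e^2)^{-1/2}(x_e-w_e)|0\rangle$ be its *excited* state, and let $a_e=|0\rangle\langle1|$. Multiplication by $(x_e-w_e)/(1-w_e^2)$ equals $\alpha_e+\alpha_e^\dagger$, where
$$\alpha_e=\kappa_ea_e+\mu_ea_e^\dagger a_e,\qquad\kappa_e=(1-w_e^2)^{-1/2}\le2,\qquad|\mu_e|=\frac{|w_e|}{1-w_e^2}\le1 .$$
Note that $\alpha_e|0\rangle=0$.

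**Marks.** Call $t$ consists of a unitary on the workspace, a coin toss that decides failure, and the query. For the analysis, we also *mark* a failure "row" with probability $q/\nu$, or "column" with probability $q/\nu$, but never both. A purifying *record* stores the coin, the mark and, on failure, the address.

A row of a slot is *heavy* once a call marked "row" has addressed a cell of that slot in that row. Heavy columns are defined likewise. Other lines are *light*, and a cell is light if both of its lines are.

**Operators.** Let $\mathcal H_t$ be the space of the workspace, the cells and the record after call $t$. Each call is an isometry, through which we regard $\mathcal H_{t-1}$ as a subspace of $\mathcal H_t$. The state of the computation is then one fixed vector $\Psi\in\mathcal H_0$, and operators acquire a time index.

For each slot, we define the following operators on $\mathcal H_t\otimes\mathbb C^n$. We call the second factor the *index*.

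- $P_t$ and $P'_t$ project the index onto the heavy rows and the heavy columns.
- $N_t$ is the matrix with entry $n^{-1/2}\alpha_e$ at each light cell and zeros elsewhere.
- $\Pi_t$ projects onto the event that call $t$ addresses a cell of the slot in a previously light row, and that the index equals this row. $\Pi'_t$ does the same for columns.

The matrices $S$ commute with every call and need no time index. Let $\mathsf P_t$ project the index onto the union of all heavy lines of all slots, viewed as a subset of $[n]$. We extend $N_{t-1},P_{t-1},P'_{t-1}$ to $\mathcal H_t$ by letting them act just before the $t$-th query.

The projectors $E_t=P_t-P_{t-1}$ are mutually orthogonal. Each equals $\Pi_t$ times the indicator of the mark "row". The mark is independent of the past, so for $y\in\mathcal H_{t-1}\otimes\mathbb C^n$,
$$\|E_ty\|^2=q\|\Pi_ty\|^2.\tag{1}$$
The same holds for $E'_t=P'_t-P'_{t-1}$ and $\Pi'_t$. A query changes $\alpha_e$ only when it addresses $e$, and a marked call leaves its cell non-light. Hence
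$$N_t-N_{t-1}=n^{-1/2}\,\Pi_tG_t\Pi'_t-E_tN_{t-1}-N_{t-1}E'_t,\tag{2}$$
where $\|G_t\|\le6$ and $G_t$ vanishes on marked calls.

**Tame vectors.** An *elementary* vector is obtained by running the process with $O(1)$ extra contractions inserted. Each contraction acts on the workspace and on one cell, and may be controlled by the record. A vector with indices is *tame* if each coordinate is a combination of $n^{O(1)}$ elementary vectors with coefficients $n^{O(1)}$.

A query, its inverse, and the entries of all the operators above are sums of $n^{O(1)}$ such insertions. Below we only apply a bounded number of these operators and of sums over time to $\Psi$, so all the resulting vectors are tame.

### 4.3 Norm bounds

For a slot, let $\Xi$ be the diagonal matrix with $\Xi_{ii}=n^{-1}\sum_{e\text{ in row }i}\kappa_e^2\le4$.

**Lemma 7 (Norms on tame vectors).** *Just before or just after any query, every tame $y$ satisfies the following, with time indices omitted.*

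*(a) $\|(NN^\dagger-\Xi(1-P))y\|\lesssim\delta^4\|y\|$. In particular, $\|N^\dagger y\|,\|Ny\|\lesssim\|y\|$.*

*(b) Let $R$ be a projector on the index, controlled by registers other than the cells of the slot. Suppose its rank is at most one or at most the number of marks. If $y=Ry$, then $\|Ny\|\lesssim\delta^2\|y\|$.*

*(c) If $C$ is a nonempty product of matrices $S$ from distinct slots, then $\|Cy\|\lesssim\|y\|$ and $\|\mathsf PC\mathsf Py\|\lesssim\delta^2\|y\|$.*

*Proof.* We show that certain subspaces carry negligible mass of every elementary vector $\psi$, and hence of every tame vector.

**Step 1: records and cell values.** For a line $v$ of the slot, let $m_v$ count the failed calls that addressed its cells. The weights $2^{\#\text{marks}}(1+2q)^{-t}$ and $\mathbf 1[v\text{ light}](1-q/\nu)^{-m_v}$ have nonincreasing expectations, also across insertions. So, up to negligible mass, the record is *regular*: it has at most $g$ marks, and $m_v\le h$ on all light lines.

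The component of $\psi$ with cell values $x$ has norm $O(\sqrt{\Pr[x]})$. Indeed, calls preserve these norms, and an insertion mixes two values whose probabilities differ by a factor of at most $3$. Events of negligible probability in $x$ therefore carry negligible mass.

The entries of each $S$ are independent, centered and bounded by $2/\sqrt n$. Thus $\|S\|=O(1)$ except with negligible probability. Condition on all factors of $C$ but the first having bounded norm. For fixed unit vectors $u,u'$, the variable $u^TCu'$ is then subgaussian with variance $O(1/n)$. A union bound over $n^{O(g)}$ net points bounds every $g\times g$ submatrix of $C$ by $O(\sqrt{g\log n/n})$. This proves (c).

**Step 2: a tilted norm.** Assign weights $0\le\rho_v\le\nu/4$ to the lines of the slot. Let $\Gamma_e$ be commuting invertible operators, each acting on cell $e$ and on a common auxiliary space. Assume that they fix the initial state and that, for $e$ at position $(i,j)$,
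$$\max(\|\Gamma_e\|,\|\Gamma_e^{-1}\|)^4\le e^{\rho_i+\rho_j}.$$
With $\Gamma=\prod_e\Gamma_e$, we claim that
$$\big\|\mathbf 1[m_v\le h\text{ whenever }\rho_v>0]\;\Gamma\psi\big\|^2=O\Big(\exp\Big(\frac{2h}\nu\sum_v\rho_v\Big)\Big).\tag{3}$$

To see this, follow the squared norm of $\exp(-\sum_v\rho_vm_v/\nu)\,\Gamma\psi$ through the process. On address $e$, the query multiplies it by at most $\|\Gamma_e\|^2\|\Gamma_e^{-1}\|^2\le e^{\rho_i+\rho_j}$. The coin multiplies it by
$$1-\nu+\nu e^{-2(\rho_i+\rho_j)/\nu}\le e^{-(\rho_i+\rho_j)}.$$
So a complete call does not increase it. Each insertion, and each call that an insertion interrupts, costs a constant factor. This proves (3).

Take $\rho_v=\nu/4$ on a single line and $\Gamma_e=\exp(\nu a_e^\dagger a_e/16)$ on its cells. By (3), the mass where $m_v\le h$ and the line has more than $B$ excited cells is $O(e^{-h/2})$. Let $\psi'$ be the projection of $\psi$ onto regular records with at most $B$ excited cells in every light line. Then $\psi-\psi'$ is negligible.

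**Step 3: Young diagrams.** Define an isometry $\mathcal V$, controlled by the record, that embeds each light cell in two bosonic modes:
$$|0\rangle\mapsto|0,0\rangle,\qquad|1\rangle\mapsto\tfrac{\kappa_e}2|1,0\rangle+\sqrt{1-\kappa_e^2/4}\,|0,1\rangle .$$
Let $\mathfrak a_{ij}$ annihilate the first mode at position $(i,j)$. Then $\mathfrak a_{ij}\mathcal V=\mathcal V(\kappa_e/2)a_e$ at a light cell, and $\mathfrak a_{ij}\mathcal V=0$ elsewhere.

The $M$-particle space of these modes is $\mathrm{Sym}^M(\mathbb C^n\otimes\mathbb C^n)$. Decompose it under permutations of the row factors alone. Call a component *good* if its diagram has fewer than $z$ rows and fewer than $z$ columns. We show that $\mathcal V\psi'$ is good up to negligible mass, for some $z\lesssim\delta^4n$.

For $b,b'\in\mathbb N^n$, each summing to $z$, let $a_{b,b'}$ be the sum of $\prod_{e\in J}(\kappa_e/2)a_e$ over the sets $J$ of cells of the slot with row degrees $b$ and column degrees $b'$. Let $\mathbf 1_{b,b'}$ indicate that all lines in the two supports are light.

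The row-symmetric $z$-particle states have an orthogonal basis given by the coefficients of $u^bu'^{\,b'}$ in $\exp(\sum u_iu'_j\mathfrak a_{ij}^\dagger)|\mathrm{vac}\rangle$. Their squared norms are $z!/(b!\,b'!)$. The expectation in $\mathcal V\psi'$ of the sum of symmetrizers in Claim 2(b) is therefore
$$\sum_{b,b'}\frac{b!\,b'!}{z!}\,\|\mathbf 1_{b,b'}\,a_{b,b'}\psi'\|^2.\tag{4}$$
Terms with a degree above $B$ vanish. In the others, $a_{b,b'}$ lowers the number of excited cells of each line by a fixed amount. Dropping the projection onto at most $B$ excited cells can thus only increase them.

Apply (3) with $\rho_i=\nu b_i/4B$, $\rho_j=\nu b'_j/4B$ and
$$\Gamma_e=1+\tfrac{\kappa_e}2\,u_iu'_j\,a_e,$$
where $u_i$ and $u'_j$ are independent uniform phases multiplied by $\sqrt{\rho_i/2}$ and $\sqrt{\rho_j/2}$. The right side of (3) is $O(e^z)$. Extracting the coefficient of $u^bu'^{\,b'}$, and using $b_i!\le b_i^{b_i}$, gives
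$$b!\,b'!\,\|\mathbf 1_{b,b'}a_{b,b'}\psi'\|^2=O\big(e^z(8B/\nu)^{2z}\big).$$

For the antisymmetrizers, the basis consists of the $z\times z$ minors of $(\mathfrak a^\dagger_{ij})$ applied to the vacuum, with squared norm $z!$. So (4) holds with degrees in $\{0,1\}$ and determinants in place of $a_{b,b'}$. Replace the phases by anticommuting creation operators on an auxiliary vacuum. The products $u_iu'_j$ still commute and have the same norms, so the same estimate follows.

There are at most $(2en/z)^{2z}$ pairs $(b,b')$ when $z\le n$. By Claim 2(b), the mass outside the good components is
$$O\big((C_0n^2B^2/\nu^2z^3)^z\big)$$
for an absolute constant $C_0$. This is negligible for $z=\lceil(2C_0n^2B^2/\nu^2)^{1/3}\rceil$, and this choice satisfies $z\lesssim\delta^4n$.

**Step 4: conclusion.** The part of $N$ with entries $n^{-1/2}\mu_ea_e^\dagger a_e$ has at most $B$ nonzero entries per line, up to negligible mass. Its norm on tame vectors is thus $\lesssim B/\sqrt n\lesssim\delta^6$. It suffices to treat the remaining part $N^\circ$, which satisfies $\mathcal VN^\circ=(2/\sqrt n)\,\mathfrak a\mathcal V$ for the matrix $\mathfrak a=(\mathfrak a_{ij})$.

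The commutation relations give $\mathfrak aR\mathfrak a^\dagger=\operatorname{tr}R+\mathcal J_R$. Here $\mathcal J_R$ is the sum, over particles, of the swap between the index and the particle's row factor, times $R^T$ on its column factor. These column projectors commute with each other and with all row permutations. Diagonalizing them and using Claim 2(a), we see that $\mathcal J_R$ has norm at most $z$ on good vectors.

Annihilation removes a box from the diagram, so it preserves goodness. Hence $\|\mathfrak aR\|^2\le\operatorname{tr}R+z$ on good vectors, which proves (b).

Finally, $a_ea_e^\dagger=a_e^\dagger a_e+(1-2a_e^\dagger a_e)$ gives
$$N^\circ N^{\circ\dagger}=\frac4n\,\mathcal V^\dagger\mathcal J_1\mathcal V+\operatorname{diag}_i\Big(\frac1n\sum_{\text{light }e\text{ in row }i}\kappa_e^2(1-2a_e^\dagger a_e)\Big).$$
Up to negligible mass, the diagonal term differs from $\Xi(1-P)$ by $O((g+B)/n)$. This proves the first bound in (a), and with it the bound on $N^\dagger$. The bound on $N$ follows from $\|Ny\|^2\le\|y\|\,\|N^\dagger Ny\|$. ∎

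The next lemma says that the marks rarely find an index produced by $N^\dagger$. It is what controls the adaptive choice of heavy lines.

**Lemma 8 (Created excitations are not located).** *For tame $x\in\mathcal H_u\otimes\mathbb C^n$,*
$$\sum_{t>u}\|E'_tN_{t-1}^\dagger x\|^2\lesssim\delta^2\|x\|^2 .$$

*Proof.* By Lemma 7 there is $\delta_1$ with $\delta^4\le\delta_1\lesssim\delta^4$ such that
$$F_t=\frac{N_tN_t^\dagger-\Xi(1-P_t)}{\delta_1},\qquad c_t=\frac{\Pi'_tN_{t-1}^\dagger}{\sqrt{\delta_1}}$$
and $c_t^\dagger$ are contractions on tame vectors, up to negligible errors. For $c_t^\dagger$ this is part (b), and for $c_t$ it follows by duality. We absorb the errors by adding a negligible amount to $\|x\|^2$. Define
$$J_t^{(2j)}=\Pi_tF_{t-1}^j,\qquad J_t^{(2j+1)}=c_tF_{t-1}^j,\qquad o_j=q\sum_{t>u}\|J_t^{(j)}x\|^2 .$$
By (1), $o_0\le\|x\|^2$, and the sum in the lemma equals $\delta_1o_1$. Trivially $o_j\le n^2\|x\|^2$ for bounded $j$.

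By (2), a call changes $F$ in one of three ways.

- With the mark "row", which has probability $q$, it becomes $(1-\Pi)F(1-\Pi)$.
- With the mark "column", which has probability $q$, it becomes $F-c^\dagger c$.
- Without a mark, it gains $(n\delta_1)^{-1/2}(\Pi Gc+c^\dagger G^\dagger\Pi)+(n\delta_1)^{-1}\Pi G\Pi'G^\dagger\Pi$. Note that $(n\delta_1)^{-1/2}\le q$.

Expand $\langle x,F_t^jx\rangle-\langle x,F_{t-1}^jx\rangle$ in the new factors. One term is $-q\|J_t^{(j)}x\|^2$. It comes from a single central $\Pi$ if $j$ is even, and from a single central $c^\dagger c$ if $j$ is odd.

For any other term, look at its leftmost and rightmost new factors. They bound it by $O(q)\|J_t^{(a)}x\|\,\|J_t^{(b)}x\|$ with $a+b\le2j$ and $(a,b)\ne(j,j)$. Summing over $t$, the differences telescope to at most $2\|x\|^2$ in absolute value.

Put $\bar o_j=\max(\|x\|^2,o_0,\dots,o_j)$ and $M=\lceil1/\xi\rceil$. By Cauchy–Schwarz, there is a constant $C_1\ge1$ such that
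$$\bar o_j\le C_1\max_{1\le i\le j}\sqrt{\bar o_{j-i}\,\bar o_{j+i}}\qquad(1\le j\le M).$$
Let $y_j=\log(\bar o_j/\|x\|^2)$. Then $y_0=0$, and $y_j\le2\log n$ for $j\le2M$. Compare it with
$$\varphi_j=\frac{2j}M\log n+(1+\log C_1)\,j(2M-j).$$
We have $y_j\le\varphi_j$ for $j=0$ and for $M\le j\le2M$. Moreover, $\varphi_j-\frac12(\varphi_{j-i}+\varphi_{j+i})>\log C_1$ for every $i\ge1$. So $y-\varphi$ cannot have a positive maximum over $0\le j\le2M$.

Thus $o_1=O(n^{2/M})\|x\|^2=O(\delta^{-2})\|x\|^2$, which proves the lemma. ∎

### 4.4 Trajectories

A *trajectory* is a sequence $X=(X_0,\dots,X_T)$ of tame vectors $X_t\in\mathcal H_t\otimes\mathbb C^{n\times n}$, with $X_{-1}=0$. Our matrices act on it by left multiplication. Its *size* is its quadratic variation norm:
$$\|X\|_{\rm v}^2=\max_{-1\le t_0<t_1<\cdots}\ \sum_i\|X_{t_{i+1}}-X_{t_i}\|^2 .$$
It is *localized* if $\mathsf P_tX_t=X_t$ for all $t$.

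**Lemma 9 (From vectors to trajectories).** *Let $J_t$ and $\ell_t$ be operators at time $t$ that preserve tameness, together with their adjoints. Below, $u$ ranges over times and $x$ over tame vectors at time $u$.*

*(a) If always $\sum_{t>u}\|J_tx\|^2\lesssim c^2\|x\|^2$, then $\sum_t\|J_tX_{t-1}\|^2\lesssim c^2\|X\|_{\rm v}^2$.*

*(b) Suppose in addition that $\|J_t^\dagger y\|\lesssim c\|y\|$ for tame $y$. Then, for tame $y_t$, the trajectory $Z_t=\sum_{1\le u\le t}J_u^\dagger y_u$ satisfies $\|Z\|_{\rm v}^2\lesssim c^2\sum_t\|y_t\|^2$.*

*(c) If always $\|(\ell_tx)_{t\ge u}\|_{\rm v}\lesssim c\|x\|$, with the trajectory set to zero before $u$, then $\|(\ell_tX_t)_t\|_{\rm v}\lesssim c\|X\|_{\rm v}$.*

*If $X$ is localized, the hypotheses of (a) and (c) are needed only for $x=\mathsf P_ux$.*

*Proof.* Split $X_t$ into increments over dyadic intervals, according to the binary digits of $t+1$. This writes $X$ as a sum of $O(\log n)$ trajectories. Each is constant on some disjoint intervals and zero elsewhere. Its value on an interval starting at $u$ is an increment $X_u-X_{u'}$, and the squared norms of these values sum to at most $\|X\|_{\rm v}^2$. If $X$ is localized, each value is fixed by $\mathsf P_u$.

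Part (a) follows by applying the hypothesis to each value. So does (c), because squared sizes add, up to a constant factor, for trajectories supported on disjoint intervals.

For (b), fix a partition into intervals $I$, and let $Z^I$ collect the increments of $Z$ in $I$. Then $\sum_I\|Z^I\|_{\rm v}^2\le\|Z\|_{\rm v}^2$, and
$$\|Z^I_{\max I}\|^2=\sum_{t\in I}\Big(2\operatorname{Re}\langle J_tZ^I_{t-1},y_t\rangle+\|J_t^\dagger y_t\|^2\Big).$$
Put $Y^2=\sum_t\|y_t\|^2$. Part (a) and Cauchy–Schwarz give $\|Z\|_{\rm v}^2\lesssim cY\|Z\|_{\rm v}+c^2Y^2$, which proves (b). ∎

A *letter* is one of $N,P,P'$ for some slot. For a letter $\ell$, define
$$(\ell X)_t=\ell_tX_t,\qquad(\mathsf D_\ell X)_t=\sum_{1\le u\le t}(\ell_u-\ell_{u-1})X_{u-1},\qquad\mathsf I_\ell X=\ell X-\mathsf D_\ell X .$$
The increments of $\mathsf I_\ell X$ are $\ell_t(X_t-X_{t-1})$.

**Lemma 10 (Action of a letter).** *Let $\ell$ be a letter and $X$ a trajectory.*

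*(a) The sizes of $\ell X$, $\mathsf D_\ell X$ and $\mathsf I_\ell X$ are $\lesssim\|X\|_{\rm v}$.*

*(b) $\mathsf D_\ell X$ is the sum of a localized trajectory of size $\lesssim\|X\|_{\rm v}$ and a trajectory of size $\lesssim\delta\|X\|_{\rm v}$.*

*(c) Let $Z$ be localized, and let $C$ be as in Lemma 7(c). If $\ell=N$, assume that $C$ does not use the slot of $\ell$. Then the sizes of $\ell CZ$, $\mathsf D_\ell CZ$ and $\mathsf I_\ell CZ$ are $\lesssim\delta\|Z\|_{\rm v}$.*

*Proof.* Let $\ell=P$; the case of $P'$ is identical. The trajectory $(P_tx)_{t\ge u}$ has orthogonal increments, so its size is $\|P_Tx\|\le\|x\|$. Also $\sum_{t>u}\|E_tx\|^2\le\|P_Tx\|^2$. The trajectory $\mathsf D_PX$ is localized, and its squared size is $\sum_t\|E_tX_{t-1}\|^2$. Lemma 9 gives (a) and (b). If $x=Cz$ with $z=\mathsf P_uz$, then $\|P_Tx\|\lesssim\delta^2\|z\|$ by Lemma 7(c). This gives (c).

Now let $\ell=N$. By (2),
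$$\mathsf D_NX=Y(X)-\mathsf D_P(NX),\tag{5}$$
where $Y(X)$ has increments
$$n^{-1/2}\Pi_tG_t\Pi'_tX_{t-1}-N_{t-1}E'_tX_{t-1}.$$

For the first part of these increments, (1) allows Lemma 9 with $J_t=\Pi_t$ or $\Pi'_t$ and $c^2=1/q$. Using (a) for $\Pi'_t$ and (b) for $\Pi_t$, this part has size $\lesssim\|X\|_{\rm v}/(q\sqrt n)\le\delta^6\|X\|_{\rm v}$.

For the second part, apply Lemma 9(b) with $J_t=E'_tN_{t-1}^\dagger$, $y_t=E'_tX_{t-1}$ and $c=\delta$. Its hypotheses are Lemma 8 and Lemma 7(b). Altogether,
$$\|Y(X)\|_{\rm v}\lesssim\delta\|X\|_{\rm v}.\tag{6}$$

Take $X$ equal to $x$ from time $u$ on, and zero before. The last term of (5) lies in the range of $P_t$, while $N_tx$ lies in its complement. So for $t\ge u$,
$$N_tx=(1-P_t)\big(N_ux+Y(X)_t\big).$$
By (6) and the case $\ell=P$, the trajectory $(N_tx)_{t\ge u}$ has size $\lesssim\|N_ux\|+\delta\|x\|$.

This is $\lesssim\|x\|$ by Lemma 7(a). If $x=Cz$ with $z=\mathsf P_uz$, it is $\lesssim\delta\|z\|$, by Lemma 7(b) with $R$ the projector onto the range of $C\mathsf P_u$. Lemma 9(c) gives the claims for $NX$ and $NCZ$. The remaining claims follow from (5) and (6). ∎

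Right multiplication is left multiplication by the transposed slot, acting on the second matrix index. Lemmas 7–10 therefore hold for it as well. We distinguish the two sides by the superscripts ${\rm L}$ and ${\rm R}$.

Right operations preserve left-localization, and conversely. This is because heavy sets only grow and all our operators are diagonal in the record.

### 4.5 Proof of Proposition 6

**Reduction to words.** At time $T$, write for each slot
$$S=U+U^\sharp,\qquad U=N+\tfrac12(PS+SP'-PSP'),$$
where $\sharp$ is the entrywise adjoint. Expand $S_1\cdots S_r$ in this way at its $k-1$ even slots. In each term, one of $U,U^\sharp$ occurs at least $(k-1)/2$ times. Rewrite each occurrence of the other as $S-U$ or $S-U^\sharp$.

We obtain $O(1)$ products. Each contains at least $(k-1)/2$ factors of only one of the two kinds, and has $S$ in all its other slots.

The expectation in Proposition 6 is $\langle\Psi,\mathsf M\,(S_1\cdots S_r)_{ab}\Psi\rangle$, where the accepting projector $\mathsf M$ commutes with all the entries. Entries from different slots commute too. Taking adjoints thus turns the products with $U^\sharp$ into products with $U$, and it suffices to bound the norm of each of the latter on $\Psi$.

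Expand $U$, and remove the outer matrices $S$ using Lemma 7(c). We are left with *words*
$$w=\ell_1C_1\ell_2\cdots C_{s-1}\ell_s,\qquad s\ge(k-1)/2 .$$
Each $C_i$ is a nonempty product of matrices $S$ from distinct slots. A slot that supplies a letter $N$ appears nowhere else in the word. Two letters from one slot are $P$ and $P'$.

Let $X^w$ be the trajectory with entries $(w_t)_{ab}\Psi$. It starts at $X^w_0=0$, since $P_0=P'_0=0$ and every $\alpha_e$ annihilates the initial state. Let $\mathcal M(s)$ be the largest size of $X^w$ over contiguous subwords that have at least $s$ letters and begin and end with a letter. Applying Lemmas 7(c) and 10(a) to the constant trajectory $\Psi\otimes1$ gives
$$\mathcal M(1)\lesssim\sqrt n .$$

**Splitting at the letter that changes.** Let $w_{<j}$ and $w_{>j}$ be the subwords formed by the letters before and after $\ell_j$. The product rule gives $X^w=\sum_jY_j$, where
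$$Y_j=\mathsf I^{\rm L}_{\ell_1}C_1\cdots\mathsf I^{\rm L}_{\ell_{j-1}}C_{j-1}\,\mathsf D^{\rm L}_{\ell_j}\big(C_jX^{w_{>j}}\big).$$
For $j=s$, the innermost argument is $\Psi\otimes1$.

For a given address and mark, at most one letter of $w$ changes during a call. The entries of its increment commute with those of all the other factors. Hence the same $Y_j$ also has the mirrored expression, in which $\mathsf D^{\rm R}_{\ell_j}$ acts on $X^{w_{<j}}C_{j-1}$ and the later letters act from the right.

For $1<j<s$, choose the expression that starts from the longer subword, which has at least $\lfloor s/2\rfloor$ letters. By Lemma 10(b), the operator $\mathsf D_{\ell_j}$ produces a localized trajectory, up to a remainder smaller by a factor $\delta$. By Lemma 10(c), the next letter gains a factor $\delta$ on the localized part. Therefore
$$X^w=\mathsf D^{\rm L}_{\ell_1}\big(C_1X^{w_{>1}}\big)+\mathsf D^{\rm R}_{\ell_s}\big(X^{w_{<s}}C_{s-1}\big)+Y,\qquad\|Y\|_{\rm v}\lesssim\delta\,\mathcal M(\lfloor s/2\rfloor).\tag{7}$$

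**The two end terms.** Let $s\ge8$, and call a trajectory *small* if its size is $\lesssim\delta\mathcal M(s/4)$. We apply (7) to words with $s$, $s-1$ and $s-2$ letters, so all remainders are small. By Lemma 10(b), the first term of (7) is left-localized and the second is right-localized, up to small trajectories. These localized parts have size $\lesssim\mathcal M(s/4)$.

Consider the first end term of $X^w$, and expand $X^{w_{>1}}$ by (7). The left-localized part becomes small under $\mathsf D^{\rm L}_{\ell_1}C_1$, by Lemma 10(c). Up to small trajectories, what remains is
$$\mathsf D^{\rm L}_{\ell_1}\Big(C_1\,\mathsf D^{\rm R}_{\ell_s}\big(X^{w'}C_{s-1}\big)\Big),\qquad w'=\ell_2C_2\cdots\ell_{s-1}.$$
Expand $X^{w'}$ by (7) once more. Its right-localized part becomes small under the right operations. Its left-localized part stays left-localized under them, and then becomes small under the left operations.

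So the first end term is small, and by symmetry so is the second. We have proved
$$\mathcal M(s)\lesssim\delta\,\mathcal M(s/4)\qquad(s\ge8).$$

Take $j=\lceil6/\xi\rceil$ and $k=4^{j+1}+1$. Then $(k-1)/2=2\cdot4^j$, and
$$\mathcal M(2\cdot4^j)\lesssim\delta^j\sqrt n\le n^{-11/2}.$$
This proves Proposition 6, and with it Theorem 5. ∎

## 5 Applications to machine learning

Theorems 4 and 5 determine the exponent at constant noise.

**Corollary 11 (The exponent is three).** *Fix $\nu\in(0,1)$ and either kind of failure in Definition 1. The least $\alpha$ such that, for every constant $\eta$, the explained variance problem on sign matrices can be solved with $\widetilde O(K^\alpha)$ calls is $\alpha=3$.*

Principal component analysis works with centered data, and [1] also samples singular values according to their factor score ratios. The lower bound covers both.

**Corollary 12 (Principal component analysis).** *The bound of Theorem 5 holds under the same assumptions on $\gamma$ and $\nu$, with suitably adjusted constants, in each of the following cases.*

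*(a) The input is a $2n\times n$ sign matrix whose columns have mean zero.*

*(b) The task is to output one value within $\epsilon$ of $\sigma_i$, with $i$ drawn with probability $\lambda^{(i)}$, up to a small constant error in total variation.*

*Proof.* For (a), stack $A$ on top of $-A$ and multiply $\theta$ and $\epsilon$ by $\sqrt2$. The factor score ratios and $K$ are unchanged, and one noisy call to $A$ simulates one noisy call to the new matrix.

For (b), allow total variation error $\eta/2$. Among $O(\eta^{-2})$ such samples, the fraction that are at least $\theta$ solves the explained variance problem. Apply Theorem 5 with $\gamma/2$ to absorb the constant factor. ∎

Singular value estimation applied to the state $|A\rangle$ performs task (b). It therefore inherits the lower bound, whatever error correction the processor applies around its calls to the unencoded table.

## 6 Conclusions

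For sign matrices in the standard data structure, a constant rate of address dephasing raises the query exponent of explained variance estimation from one to three. Since $\widetilde O(K^4)$ classical reads suffice, the worst-case speed-up is then at most the power $4/3$. On the unencoded table, no noiseless processing can restore the linear cost.

Several questions remain open.

- The two bounds have the same exponent when $\nu=K^{-o(1)}$ and $\nu$ is bounded away from one. They do not match for polynomially small $\nu$.
- The upper bound is proved only for sign matrices. Matrices with very uneven entries may be harder.
- The accuracy $\eta$ and the ratio $\epsilon/\theta$ in Theorem 5 are constants that shrink as $\gamma\to0$.
- We have not proved a classical lower bound for this problem, so we do not claim that the remaining $4/3$ speed-up is attained.

## Appendix A Related works

**Classical algorithms.** Bakshi and Tang [12] simulate singular value transformation with quartic dependence on the Frobenius norm. Chakrabarti, Herman, Kim and Ozgul [2] prove this optimal for several sampling tasks. Their results assume a perfect quantum memory and do not treat scalar quantities. Chen, Gilyén and de Wolf [13] obtain the exponent $n^{3/2}$ for writing down a top eigenvector with a noiseless oracle. In our problem the output is a single number, and the noiseless cost on the hard instances is $\widetilde O(\sqrt n)$.

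**Noisy oracles.** Regev and Schiff [5] showed that an oracle that sometimes fails to act removes the speed-up of search. The closest work is that of Rosmanis [6], who proved the bound $\Omega(\nu N)$ for searching $N$ items in the flagged model used here. Hamoudi, Liu and Sinha [14] treat collision finding with hybrid and noisy queries. Our purification follows these papers and Zhandry's recording method [15].

**Protecting a memory.** Jaques and Rattew [16] survey the obstacles to error-correcting QRAM. Dalzell et al. [17] give a distillation protocol that adaptively rewrites the stored table. Shen and Choi [18] show that sufficiently large query advantages survive i.i.d. depolarizing noise. Rewritten tables and such local noise lie outside the model of Theorem 5.

**Techniques.** Algorithm 1 draws on linear combinations of unitaries [19] and randomized simulation [20]. Gaussian interpolation with integration by parts was used for classical query lower bounds by Bansal and Sinha [21]. Spectra with matching moments are a standard source of hard instances [22]. Controlling the first row of a Young diagram through symmetric subsets is familiar from quantum spectrum estimation [23]. Lemma 9 is a Rademacher–Menshov argument, similar to the transfer principles for variation spaces in [24].
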